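# Greedy peeling for Jaccard-weighted dense subgraphs: a tight time bound under SETH and tight approximation ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $k$ graph snapshots on $n$ vertices, the Jaccard-weighted densest subgraphs problem asks for one vertex set per snapshot, maximizing the total density plus $\lambda$ times the sum of pairwise Jaccard indices. Wickrama Arachchi and Tatti proposed two heuristics for this problem: a greedy one, which runs in $O(n^2k^2+m\log n+k^3n)$ time on $m$ edges, and an iterative one. We show that both exponents in $n^2k^2$ are optimal for the greedy heuristic under the Strong Exponential Time Hypothesis (SETH). For every rational $0<\kappa\le1$ and every $\varepsilon>0$, its output cannot be computed in $O(n^{2+2\kappa-\varepsilon})$ time on inputs with $k\le n^\kappa$. This holds for snapshots of maximum degree three and for any way of breaking ties. We also determine, unconditionally, the worst-case approximation ratios over all $\lambda\ge0$. The ratio is $\Theta(\min(k,\log n))$ for the greedy heuristic and exactly $2$ for the iterative one.

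## 1 Introduction

Peeling is the standard fast method for finding a dense subgraph. It repeatedly deletes a vertex of minimum degree and keeps the densest graph that it has seen. On a single graph this takes linear time and loses at most a factor of two [3, 5].

Wickrama Arachchi and Tatti [15] extended peeling to temporal networks. Their objective rewards both the density of the set chosen in each snapshot and the Jaccard similarity of these sets. Their greedy algorithm, GRD, peels all snapshots together, always making the deletion that leaves the highest score. Their iterative algorithm, ITR, peels one snapshot at a time.

The Jaccard term makes the next deletion harder to find, as the following example shows.

**Example 1.** Let three snapshots all equal a triangle with two pendant vertices $u$ and $v$. Deleting a pendant vertex keeps the density at $1$. At first, every such deletion changes the score by $-2\lambda/5$. Now delete $u$ from the first snapshot. In the other two snapshots, deleting $u$ becomes free, while deleting $v$ still costs $2\lambda/5$. Their rankings have changed, although their degrees have not.

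The implementation in [15] handles this effect with many priority queues. Its worst-case bound still contains the term $n^2k^2$, which is the cost of inspecting all $nk$ possible deletions in each of $nk$ steps. We ask whether a better implementation can avoid this cost, and whether the factor of two survives the passage to several snapshots.

For GRD both answers are negative. Under SETH, no algorithm that reproduces its output can save a polynomial factor over $n^2k^2$, at any polynomial growth rate of $k$ up to $k=n$ (Proposition 1). The proof makes a single run of GRD test $(nk)^{2-o(1)}$ truth assignments, on an input with at most $nk$ edges.

We then show that GRD is an $O(\min(k,\log n))$-approximation for every $\lambda\ge0$, and give matching examples with $\lambda$ zero or small (Propositions 2 and 3). ITR inherits a factor of two from its starting points, and in the worst case its iterations do not improve on it (Proposition 4).

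Section 2 fixes the notation. We prove the time lower bound in Section 3 and the approximation ratios in Section 4. Section 5 reviews earlier work, and Section 6 lists open questions.

## 2 Preliminary notation and problem definition

The input consists of simple graphs $G_i=(V,E_i)$, $i=1,\dots,k$, and a weight $\lambda\ge0$. We write $n=|V|$ and $m=\sum_i|E_i|$. A *state* is a sequence $\mathcal S=(S_1,\dots,S_k)$ of subsets of $V$. Its score is
$$
q(\mathcal S)=\sum_i d(S_i)+\lambda\sum_{i<j}J(S_i,S_j),\qquad
d(S_i)=\frac{|E_i(S_i)|}{|S_i|},\qquad J(S,T)=\frac{|S\cap T|}{|S\cup T|},
$$
where $0/0=0$.

**Problem 1 (JWDS [15]).** Find a state of maximum score.

We denote the maximum score by $\mathit{OPT}$. The approximation ratio of an algorithm is the worst-case ratio of $\mathit{OPT}$ to the score that it returns.

GRD starts from $(V,\dots,V)$. The *gain* of deleting $v$ from $S_i$ is the resulting change in score. GRD makes a deletion of largest gain until all sets are empty. It returns the best state visited, the initial one included. All our results allow ties to be broken arbitrarily.

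ITR is run from two starting states, and the better result is returned. In the first, each $S_i$ is a densest subgraph of $G_i$. In the second, all sets equal a *densest common subgraph*, that is, a single set maximizing the total density. A step of ITR replaces one set by a set found through peeling, provided that the score increases.

Write $I_{ij}=|S_i\cap S_j|$ and $U_{ij}=|S_i\cup S_j|$, and let $\deg_i v$ be the degree of $v$ in $G_i[S_i]$. If $|S_i|\ge2$, the gain of deleting $v$ from $S_i$ is
$$
\frac{d(S_i)-\deg_i v}{|S_i|-1}+\lambda T(v,i),\qquad
T(v,i)=-\sum_{j\ne i:\,v\in S_j}\frac1{U_{ij}}+\sum_{j:\,v\notin S_j}\frac{I_{ij}}{U_{ij}(U_{ij}-1)}. \tag{1}
$$
We call the first summand the *density term*. In the last sum $I_{ij}\le U_{ij}-1$, and so
$$
|T(v,i)|\le (k-1)/|S_i|. \tag{2}
$$

SETH [11] states that for every $\varepsilon>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $\nu$ variables cannot be decided in $O(2^{(1-\varepsilon)\nu})$ time. We write $[P]$ for the indicator of a condition $P$, and $\log$ for the base-two logarithm.

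## 3 Computational complexity of the greedy algorithm

**Proposition 1.** *Assume SETH, and fix a rational $0<\kappa\le1$ and $\varepsilon>0$. No algorithm computes an output of GRD in $O(n^{2+2\kappa-\varepsilon})$ time on all inputs with $k\le n^\kappa$, maximum degree three, and $\lambda=n^{-5}$. The same holds for computing only the score of such an output, within additive error $n^{-7}$.*

On these inputs the upper bound of [15] is $O(n^{2+2\kappa})$, so the exponent is tight. In particular, SETH excludes the running time $O(n^2k^{2-\varepsilon})$. By taking $\kappa$ small, it also excludes $O(n^{2-\varepsilon}k^c)$ for every constant $c$.

The idea of the proof is as follows. Deleting a leaf from a graph of density one keeps the density at one, so the Jaccard term alone decides between leaves. We build $b$ *teams* of snapshots, which are peeled one team after another, and each team passes $a$ tests. At a test, the next deletion of the team competes with $a$ *candidate* leaves in each of $b$ *monitor* snapshots. These $a^2b^2$ comparisons correspond to truth assignments, and a candidate wins exactly when the assignment is satisfying.

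### 3.1 The construction

**Parameters.** Let $\varphi$ be a CNF formula of fixed width, with $\nu$ variables and $\ell\ge1$ distinct clauses. Then $\ell$ is polynomial in $\nu$. We assume that $\nu$ is large. Let $a$, $b$, and $N=2^B$ be the smallest powers of two with
$$
a\ge2^{\nu/(2+2\kappa)},\qquad b\ge a^\kappa,\qquad N\ge a(\nu+\ell)^{2/\kappa}.
$$
Then $b\le a$, $a^2b^2\ge2^\nu$, and $B=O(\nu)$.

Split the variables into four blocks of sizes at most $\log a$, $\log a$, $\log b$, and $\log b$. List the assignments of these blocks, with repetitions if needed, and index them by $x,t\in\{1,\dots,a\}$ and $r,j\in\{1,\dots,b\}$. For a clause $C$ define
$$
\begin{aligned}
X_C(x)&=[x\text{ does not satisfy }C],\\
Y_C(t,r)&=[\text{neither }t\text{ nor }r\text{ satisfies }C],\\
M_C(j)&=[j\text{ does not satisfy }C].
\end{aligned}
$$
The assignment $(x,t,r,j)$ violates $C$ exactly when these three bits sum to $3$. Let $\mathit{viol}(x,t,r,j)$ be the number of violated clauses.

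**Vertices.** Each snapshot $i$ has a set $K_i$ of four private vertices. There is also a shared set $W$ of $N-8$ vertices, of four kinds.

- The *fast* vertices are the *candidates* $u_1,\dots,u_a$, the *markers* $w_1,\dots,w_b$, a supply of $10a$ *fillers*, and a set $Q$ of size $(4B+8\ell-\frac34)N/b$. We fix a subset $Q'\subset Q$ of size $N/(4b)$.
- The *checkpoints* are $g_r,g_r'$ for $r\le b$, a vertex $y$, and $z_t,z_t'$ for $t\le a$.
- There are two *plugs*, $p$ and $p'$.
- All remaining vertices are *ballast*.

Let $\eta N$ be the number of non-ballast vertices in $W$. Then $\eta=O(a/N+(B+\ell)/b)$, and therefore
$$
\eta\,(B+\ell)=o(1). \tag{3}
$$
Here and below, $o(1)$ refers to $\nu\to\infty$ and is uniform over all states and indices.

Every checkpoint except $y$ has a *label* $(\sigma_0,\sigma_1)\in\{0,\dots,N-1\}^2$. If $g_r$ or $z_t$ has label $(\sigma_0,\sigma_1)$, then its primed twin has the bitwise complementary label $(N-1-\sigma_0,N-1-\sigma_1)$. Each $g_r$ has label $(3N/4,3N/4)$. We choose the labels of the $z_t$ in Lemma 4. Until then they are arbitrary.

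**Snapshots.** A snapshot *omits* a vertex if the vertex is isolated in it. Every snapshot omits the private vertices of all other snapshots. There are four types.

1. There are $9B$ *blanks*. A blank $i$ is a cycle through $K_i\cup W$.

2. There are $4B$ *tags*, indexed by $(e,h,\xi)$ with $e,\xi\in\{0,1\}$ and $0\le h<B$. The tag omits all fast vertices and $\xi2^h$ ballast vertices. It omits $y$ if $e=1$, and it omits a labelled checkpoint if bit $h$ of $\sigma_e$ equals $\xi$. Its other vertices form a cycle. Note that a tag omits exactly one vertex from each pair of twins, whatever the labels are.

3. There are $b$ *monitors*. Monitor $j$ omits $Q\cup\{w_j\}$. Its other vertices, except the candidates, form a cycle. The candidates are leaves attached to distinct vertices of this cycle.

4. There are $b$ teams of $8\ell+1$ *workers*. Each worker $i$ has a *program*, which is a sequence of distinct checkpoints and fast vertices. The set $K_i$ induces a complete graph minus one edge. The program, followed by $p'$, forms a separate path. The rest of $W$ forms a path that hangs from a degree-two vertex of $K_i$ and ends in $p$.

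Team $r$ consists of a *leader* and one *driver* $(C,\alpha,\beta)$ for each clause $C$, each $\alpha\in\{0,1\}$, and each $\beta\in\{0,1,2,3\}$. All programs of team $r$ have the form
$$
g_r,\ g_r',\ y,\ F_1,\ z_1,\ z_1',\ F_2,\ z_2,\ z_2',\ \dots,\ F_a,\ z_a,\ z_a',
$$
where the $F_t$ are lists of fast vertices. For the leader these lists are empty.

For driver $(C,\alpha,\beta)$, the list $F_1$ contains $Q'$, the candidates $u_x$ with $X_C(x)=\alpha$, and the markers $w_j$ with $\alpha+\beta+M_C(j)\equiv3\pmod 4$. All other entries of the lists are fillers. Their numbers are chosen so that, for every $t$,
$$
|F_1|+\dots+|F_t|=|Q'|+a+b+4t+4\,[\beta=Y_C(t,r)]. \tag{4}
$$
This is possible because the right side is nondecreasing in $t$ and lies between $|Q'|+a+b$ and $|Q'|+10a$.

Every snapshot has maximum degree at most three, and has as many edges as non-isolated vertices. Moreover, $k=13B+(8\ell+2)b\le a^\kappa(\nu+\ell)^2\le N^\kappa$ and $n=N-8+4k$. Hence $N\le n\le5N$ and $k\le n^\kappa$. We set $\lambda=n^{-5}$.

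### 3.2 Analysis

A worker $i$ is *retired* if $S_i=K_i$. All other snapshots are *live*. Let $\mathcal S^*$ be the state in which all workers are retired and every other snapshot holds exactly its non-isolated vertices. We will show that GRD returns $\mathcal S^*$ if and only if $\varphi$ is unsatisfiable.

**Lemma 1.** *The score of $\mathcal S^*$ exceeds that of every other state by at least $n^{-6}$.*

*Proof.* In a blank or a tag, the maximum density is $1$, and only the cycle attains it. In a monitor it is also $1$, attained exactly by the cycle together with any set of candidates. In a worker, a set $S$ spans at most $|S|+1$ edges, with equality only if $K_i\subseteq S$. Thus $K_i$ has density $5/4$, and every other set has density at most $6/5$.

A state that misses any of these maxima loses at least $1/n$ in density, whereas all Jaccard terms together are worth at most $\lambda k^2\le n^{-3}$. It remains to consider states obtained from $\mathcal S^*$ by deleting candidates from monitors.

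The Jaccard index of two monitors does not increase, since their intersection loses at least as many vertices as their union. The index of a monitor and a retired worker stays zero. Each deletion raises the index with each of the $4B$ tags by at most $2/N$, and lowers the index with each of the $9B$ blanks by $1/N$. The score therefore drops by at least $\lambda/N\ge n^{-6}$. ∎

Call a state *regular* if the following conditions hold.

- Every blank, tag, and monitor holds exactly its non-isolated vertices.
- Every live worker $i$ holds $K_i\cup W$ minus a proper, possibly empty, prefix of its program.
- All live workers with a nonempty prefix belong to the same team.

The first remaining vertex in the program of a live worker is its *head*. In a regular state, the leaves are the candidates in the monitors, and the heads and plugs in the live workers.

For live snapshots put $R_i=W\setminus S_i$ and $c_{ij}=|R_i\cap R_j|$, so that $U_{ij}=N-c_{ij}$. Define the *priority* $\pi(v,i)$ of a leaf $v$ of $S_i$ as $N\,T(v,i)$ plus the number of other live snapshots. A retired worker is disjoint from $S_i$ and contributes nothing to (1). Since $I_{ij}+U_{ij}=|S_i|+|S_j|$, we obtain
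$$
\pi(v,i)=\sum_{\text{live }j\ne i}\Big([v\in R_j]\,(|S_i|+|S_j|-1)\,f(c_{ij})-\frac{c_{ij}}{N-c_{ij}}\Big), \tag{5}
$$
where
$$
f(c)=\frac{N}{(N-c)(N-c-1)}.
$$
We call the two parts of a summand in (5) its *bonus* and its *penalty*. Both vanish when $R_j=\emptyset$, that is, for blanks and for workers with an empty prefix.

**Lemma 2.** *GRD first deletes exactly the omitted vertices, and so reaches a regular state. In a regular state it deletes a leaf of largest priority. If it deletes the head $z_a'$ of a worker, then it retires that worker before doing anything else.*

*Proof.* A nonzero density term has absolute value at least $n^{-2}$, while $\lambda|T(v,i)|\le n^{-4}$. Thus GRD prefers a positive density term to zero, and zero to a negative one.

While a snapshot still holds omitted vertices, its density lies strictly between $0$ and $1$. Exactly the omitted vertices then have a positive density term. Once they are gone, the density is $1$ and no term is positive. This proves the first claim.

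In a regular state, live snapshots have density $1$ and no isolated vertices. Retired workers have density $5/4$ and minimum degree $2$. So leaves have density term zero, and all other vertices have a negative one. Among the leaves, priority and gain give the same order.

After $z_a'$ is deleted, $p'$ is isolated, and its deletion is the only one with a positive density term. From then on the worker has density in $(1,5/4]$. The end of its hanging path has the only positive term, until that path is gone. ∎

Next we estimate the priorities. Let $\chi(v)$ be the number of live workers that have deleted $v$. Let $\omega(v)$ be the sum of $2-\xi2^h/N$ over the tags $(e,h,\xi)$ that omit $v$. Up to $O(1/N)$,
$$
\omega(v)=\begin{cases}
8B-2&\text{if $v$ is fast},\\
4B-(\sigma_0+\sigma_1)/N&\text{if $v$ has label }(\sigma_0,\sigma_1),\\
4B-1&\text{if }v=y,\\
0&\text{if $v$ is a plug}.
\end{cases} \tag{6}
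$$

**Lemma 3.** *For any labels, any regular state, and any leaf $v$ of $S_i$,*
$$
\pi(v,i)\ge\omega(v)+2\chi(v)-b\,|R_i\cap Q|/N-o(1).
$$
*Equality holds up to $o(1)$ unless $v$ is a marker or lies in $Q$.*

*Proof.* Snapshot $i$ is a monitor or a live worker, so $R_i$ contains no ballast. Hence $c_{ij}\le\eta N$, $|S_i|=(1-O(\eta))N$, and $f(c_{ij})=(1+O(\eta))/N$.

A live worker that has deleted $v$ gives a bonus of $2+O(\eta)$. A tag that omits $v$ gives $2-\xi2^h/N+O(\eta)$. Each penalty is $O(\eta)$. There are $O(B+\ell)$ tags and live workers with a nonempty prefix. By (3), they contribute $\omega(v)+2\chi(v)+o(1)$ in total.

Bonuses from monitors are nonnegative, and they vanish unless $v$ is a marker or lies in $Q$. The sum of $c_{ij}$ over the monitors $j\ne i$ is $b|R_i\cap Q|+O(\eta N)$. Since $b|Q|/N=O(B+\ell)$, their penalties total $b|R_i\cap Q|/N+o(1)$. ∎

These estimates will settle every comparison except the tests, which need an exact calculation. We say that a team is *aligned* at a checkpoint if all its workers are live and have that checkpoint as their head.

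**Lemma 4.** *Labels for $z_1,\dots,z_a$, each with $\sigma_0+\sigma_1=(\frac54+o(1))N$, can be computed in $a\cdot\mathrm{poly}(\nu)$ time so that the following holds. Consider a regular state in which team $r$ is aligned at $z_t$. The priority of $u_x$ in monitor $j$ is strictly larger than the priority of $z_t$ in the leader if $\mathit{viol}(x,t,r,j)=0$, and strictly smaller otherwise.*

*Proof.* For $c=o(N)$ we have
$$
f(c+1)-f(c)=\frac{2f(c)}{N-c-2}=\frac{2+o(1)}{N^2}. \tag{7}
$$
Put $c_0=|Q'|$ and $\delta=f(c_0+1)-f(c_0)$. Because of the twins, tag $(e,h,\xi)$ has size $s-e-\xi2^h$, where $s$ does not depend on the tag or on the labels.

*The priority of a candidate.* We evaluate (5) for $u_x$ in monitor $j$. All monitors have the same size. Every other monitor contains $u_x$ and has $c=|Q|$. Every tag omits $u_x$ and has $c=|Q|+1$. The leader contains $u_x$ and has $c=0$. None of these contributions depends on $x$, $r$, $j$, or the labels.

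Now fix a clause $C$. For each $\alpha$, exactly one of the four drivers $(C,\alpha,\beta)$ has deleted $w_j$. That driver has $c=c_0+1$, and the other three have $c=c_0$. So the total penalty is fixed.

Bonuses come from the four drivers with $\alpha=X_C(x)$. By (4), their sizes are $s_t-4[\beta=Y_C(t,r)]$, where $s_t$ depends only on $t$. The smaller driver is the one that has deleted $w_j$ exactly when $X_C(x)+Y_C(t,r)+M_C(j)=3$. The four bonuses therefore sum to
$$
(s_t+|S_j|-1)\big(3f(c_0)+f(c_0+1)\big)-4f(c_0)-4\delta\,[C\text{ is violated}].
$$
Summing over the clauses gives
$$
\pi(u_x,j)=P_t-4\delta\cdot\mathit{viol}(x,t,r,j), \tag{8}
$$
where $P_t$ does not depend on $x$, $r$, $j$, or the labels. Since $\chi(u_x)=4\ell$ and $\delta\ell=o(1)$, Lemma 3 gives
$$
P_t=(8B-2)+8\ell-\big(4B+8\ell-\tfrac34\big)+o(1)=4B-\tfrac54+o(1).
$$

*The priority of the leader's head.* The leader has deleted $y$ and $t$ pairs of twins. It has $c=2t+1$ with each driver, $c=0$ with each monitor, and $c=t+e$ with tag $(e,h,\xi)$. Only tags give a bonus to $z_t$. If $z_t$ has label $(\sigma_0,\sigma_1)$, there is one such tag for each pair $(e,h)$, and its $\xi$ is bit $h$ of $\sigma_e$. Hence
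$$
\pi(z_t,\text{leader})=Z_t-\sigma_0f(t)-\sigma_1f(t+1), \tag{9}
$$
where $Z_t$ does not depend on $r$ or on any label. Lemma 3, applied with the label $(0,0)$, shows that $Z_t=4B+o(1)$.

*The choice of label.* Let $\tau=Z_t-P_t+3\delta=\frac54+o(1)$ and $\delta_t=f(t+1)-f(t)$. Set
$$
\sigma=\Big\lfloor\frac{\tau}{f(t)}\Big\rfloor-1,\qquad
\sigma_1=\Big\lfloor\frac{\tau-\sigma f(t)}{\delta_t}\Big\rfloor,\qquad
\sigma_0=\sigma-\sigma_1 .
$$
Then $\sigma=(\frac54+o(1))N$. The remainder $\tau-\sigma f(t)$ lies in $[f(t),2f(t))$, so (7) gives $(\frac12-o(1))N\le\sigma_1<N$. It follows that $0\le\sigma_0<N$, and the label is valid. Moreover,
$$
\sigma_0f(t)+\sigma_1f(t+1)=\sigma f(t)+\sigma_1\delta_t\in(\tau-\delta_t,\tau].
$$
By (7) we have $\delta_t\le2\delta$, so the priority (9) lies in $[P_t-3\delta,\,P_t-\delta]$. Comparing this with (8) proves the claim.

Finally, $P_t$ and $Z_t$ are explicit sums of fractions with $O(1)$ distinct denominators. Each label can thus be computed exactly in $\mathrm{poly}(\nu)$ time. ∎

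From now on we use these labels.

**Lemma 5.** *Every run of GRD visits $\mathcal S^*$ if $\varphi$ is unsatisfiable. No run does if $\varphi$ is satisfiable.*

*Proof.* By Lemma 3 and (6), the priorities in a regular state are as follows, up to $o(1)$.

| Leaf | Priority minus $4B$ |
|---|---|
| head that is fast, or is a checkpoint with $\chi\ge1$ | at least $1/4$ |
| head $g_r'$ with $\chi=0$ | $-1/2$ |
| head $z_t'$ with $\chi=0$ | $-3/4$ in a leader, $-1$ in a driver |
| head $y$ with $\chi=0$ | $-1$ |
| head $z_t$ with $\chi=0$ | $-5/4$ in a leader, $-3/2$ in a driver |
| candidate $u_x$ in a monitor | $-5/4-2(4\ell-\chi(u_x))$, which is at most $-5/4$ |
| head $g_r$ with $\chi=0$ | $-3/2$ |
| plug | at most $-4B$ |

Call a regular state *idle* if every team is either fully retired or has deleted nothing from $W$. By Lemma 2, GRD reaches an idle state in which no team is retired. We follow the run from any idle state other than $\mathcal S^*$.

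*Starting a team.* All candidates have $\chi=0$, so the heads $g_r$ have the largest priority. Some worker, say of team $r$, deletes $g_r$.

*Moving to the next checkpoint.* Suppose that team $r$ was aligned at a checkpoint $v\ne z_a'$ and that one of its workers has just deleted $v$. Let $v^+$ be the next checkpoint. Until the team is aligned at $v^+$, one of its heads is either fast or equal to $v$, and now $\chi(v)\ge1$. Such a head is in the first row of the table. All other leaves, including heads equal to $v^+$, are in lower rows. Hence the team becomes aligned at $v^+$, and no other snapshot changes in the meantime.

*Passing a checkpoint.* If the team is aligned at $g_r'$, $y$, or $z_t'$, then its heads have value at least $-1$ and all other leaves have value at most $-5/4$. So one of its heads is deleted.

If the team is aligned at $z_t$, the only contenders are the leader's head and the candidates in the monitors. By Lemma 4, GRD deletes a candidate from a monitor if $(x,t,r,j)$ satisfies $\varphi$ for some $x$ and $j$. Otherwise it deletes the leader's head.

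*Retiring a team.* A worker that deletes $z_a'$ retires at once, and the state is regular again. The other workers of the team still have head $z_a'$, with value at least $-1$. They retire one by one, and the state becomes idle.

If $\varphi$ is unsatisfiable, all teams retire in this way, and GRD reaches $\mathcal S^*$. If $\varphi$ is satisfiable, some team cannot pass all its tests. A monitor then loses a candidate while some worker is still live. Deletions are never undone, so $\mathcal S^*$ is not visited. ∎

*Proof of Proposition 1.* We may assume $\varepsilon\le1/2$. By Lemmas 1 and 5, GRD returns $\mathcal S^*$ if $\varphi$ is unsatisfiable. Otherwise it returns a state of score at most $q(\mathcal S^*)-n^{-6}$.

Building the instance and evaluating $q(\mathcal S^*)$ within $n^{-7}$ takes $nk^2\,\mathrm{poly}(\nu)$ time. Since $k\le n^\kappa$ and $n\le2^{\nu/(2+2\kappa)}\mathrm{poly}(\nu)$, an algorithm as in the statement would decide $\varphi$ in time
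$$
2^{(1-\varepsilon/(2+2\kappa))\nu}\,\mathrm{poly}(\nu).
$$
The saving in the exponent does not depend on the width of $\varphi$, which contradicts SETH. ∎

The lower bound is not caused by long arithmetic. Every comparison used in the proof has a margin of at least $n^{-8}$ in the gain, so the analysis also applies when GRD computes with $O(\log n)$-bit numbers.

## 4 Approximation ratios of the algorithms

Let $D_i$ be the maximum density in $G_i$, and put $\Lambda=\lambda\binom k2$. Clearly
$$
\mathit{OPT}\le\Lambda+\sum_iD_i. \tag{10}
$$

GRD returns a single state, but different snapshots may be dense at different times. We first show that $O(\log n)$ states suffice to catch every snapshot that matters.

**Proposition 2.** *For every $\lambda\ge0$, the score $A$ returned by GRD satisfies $\mathit{OPT}\le O(\min(k,\log n))\cdot A$.*

*Proof.* The initial state shows that $A\ge\Lambda$. Also, $A$ is at least the total density of any visited state. Put $\mu=\lambda(k-1)$, so that $k\mu=2\Lambda$.

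Let $D_i>0$, and let $X$ be a densest set in $G_i$. Every vertex of $X$ has at least $D_i$ neighbours in $X$, as otherwise deleting it would raise the density. The *peak* of $i$ is the state just before a vertex of $X$ is first deleted from $S_i$. Let $s_i\ge2$ be the size of $S_i$ at the peak.

That deletion has the largest gain. By (1) and (2), all degrees in $S_i$ at the peak are therefore at least $D_i-2\mu$, and
$$
d(S_i)\ge D_i/2-\mu. \tag{11}
$$
Thus $D_i\le2A+2\mu$, and (10) gives $\mathit{OPT}\le(2k+5)A$.

For the logarithmic bound, put $H=1+\ln n$ and call $i$ *heavy* if $D_i>100\mu H$. The sum of $D_i$ over the other snapshots is at most $200H\Lambda\le200HA$.

Let $i$ be heavy. Follow the deletions from $S_i$, starting at the peak, until the density first falls below $D_i/4$. There are at most $s_i$ of them. By (2), their Jaccard terms total at most $\mu H$. By (11), their gains total at most $-D_i/4+\mu+\mu H<-D_i/5$. So one of them has gain less than $-D_i/(5s_i)$.

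Let $\theta_i$ be the power of two in the interval $\big(D_i/(10s_i),\,D_i/(5s_i)\big]$. Let $\mathcal S(\theta)$ be the state just before the first deletion of the whole run whose gain is less than $-\theta$. We have shown that $\mathcal S(\theta_i)$ exists and precedes the fall below $D_i/4$. We claim that $d(S_i)\ge D_i/25$ in this state.

If the state is the peak or comes after it, then $d(S_i)\ge D_i/4$. Otherwise $|S_i|\ge s_i$. Some vertex has degree at most $2d(S_i)$, so its gain is at least $-(d(S_i)+\mu)/(|S_i|-1)$. All gains in this state are less than $-\theta_i$. Hence
$$
d(S_i)+\mu>\theta_is_i/2>D_i/20,
$$
and the claim follows from $\mu<D_i/100$.

Consequently, the heavy snapshots that share a value of $\theta_i$ have $\sum D_i\le25A$. Since $1/2\le D_i\le s_i/2$, every $\theta_i$ lies in $(1/(20n),1/10]$. There are at most $2+\log n$ such values, and (10) completes the proof. ∎

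The next example places each snapshot at a scale of its own.

**Proposition 3.** *For every $k$ there is an input with $k$ snapshots and $2^{13k}$ vertices on which every run of GRD returns a score of at most $(6/k)\,\mathit{OPT}$. This holds for $\lambda=0$ and for all sufficiently small $\lambda>0$. Consequently, the approximation ratio of GRD is $\Theta(\min(k,\log n))$.*

*Proof.* We use a standard algebraic family of pseudorandom graphs. Let $r$ and $1/p=2^c\le r$ be powers of two, and let $\psi:\mathbb F_r\to\mathbb F_2^c$ be a surjective $\mathbb F_2$-linear map. The bipartite graph $\Gamma(r,p)$ has a copy of $\mathbb F_r\times\mathbb F_2^c$ on each side. It joins $(x,y)$ to $(x',y')$ when $y+y'=\psi(xx')$. This graph is $r$-regular, with $2r/p$ vertices and $r^2/p$ edges.

Its biadjacency matrix is $\sum_\gamma M_\gamma\otimes p\gamma\gamma^{\mathsf T}$, where $\gamma$ ranges over the characters of $\mathbb F_2^c$ and $M_\gamma(x,x')=\gamma(\psi(xx'))$. The trivial character contributes $p$ times the all-ones matrix. Every other $M_\gamma$ is a Hadamard matrix, of norm $\sqrt r$, and the matrices $p\gamma\gamma^{\mathsf T}$ are mutually orthogonal projections. So sets $X$ and $Y$ on opposite sides span at most $p|X||Y|+\sqrt{r|X||Y|}$ edges. For every vertex set $S$ this gives
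$$
|E(S)|\le p|S|^2/4+\sqrt r\,|S|/2. \tag{12}
$$

Now set $r=2^{7k}$, $p_t=64^{t-k}$, and $r_{it}=2^{t-i}r$. Snapshot $i$ is the disjoint union of the *layers* $\Gamma(r_{it},p_t)$ for $t=1,\dots,i$. From one layer to the next, the degree doubles, the number of vertices falls by a factor of $32$, and the number of edges falls by a factor of $16$. Each snapshot has fewer than $2^{13k}$ vertices, and we pad it with isolated ones. Its last layer has density $r/2$, so $\mathit{OPT}\ge kr/2$.

Let $\lambda=0$. Within a snapshot, GRD always deletes a vertex of minimum degree. It therefore removes the isolated vertices first, and then the layers in order. Just before the first deletion from layer $t$ of snapshot $i$, the set $S_i$ has density at most $\frac8{15}r_{it}$ and size at most $\frac{64}{31}r_{it}/p_t$. The deleted vertex has degree $r_{it}$. By (1), the gain of this deletion is less than $-p_t/5$.

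Consider any visited state. Let $t$ be the largest index of a layer from which some snapshot has lost a vertex, with $t=0$ if there is none. We bound the densities in three cases.

*Case $i>t$.* The layers $t+1,\dots,i$ are intact, and all other vertices have degree at most $r_{i,t+1}/2$. Hence $d(S_i)\le r_{i,t+1}=2^{t+1-i}r$. These densities sum to at most $2r$.

*Case $i=t$.* The density is at most $r/2$.

*Case $i<t$.* All layers of $G_i$ have $p\le p_t/64$. Summing (12) over the layers shows that every vertex set $S'$ of $G_i$ satisfies
$$
d(S')\le p_t|S'|/256+\sqrt r/2. \tag{13}
$$
Let $S$ be the set held by snapshot $i$ just before the first deletion from a layer of index $t$. At that moment all gains were less than $-p_t/5$. If $|S|\le1$, then $d(S_i)=0$. Otherwise, applying (1) to a vertex of minimum degree gives $d(S)\ge p_t(|S|-1)/5\ge p_t|S|/10$. By (13), this forces $p_t|S|\le6\sqrt r$. Since $S_i\subseteq S$, another use of (13) gives $d(S_i)\le\sqrt r$.

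Every visited state thus has score at most $5r/2+k\sqrt r<3r$. For sufficiently small $\lambda>0$, every run is also a valid run for $\lambda=0$, and its scores stay below $3r$.

For general $n$ and $k$, use the example with $\min(k,\lfloor\frac1{13}\log n\rfloor)$ snapshots, and pad it with isolated vertices and edgeless snapshots. The argument is unchanged. Proposition 2 supplies the matching upper bound. ∎

**Proposition 4.** *The approximation ratio of ITR, over all inputs with $\lambda\ge0$, is exactly $2$. It remains $2$ if each step finds the best possible replacement for $S_i$.*

*Proof.* The two starting states score at least $\sum_iD_i$ and $\Lambda$, respectively. The upper bound follows from (10).

For the lower bound, let $b\ge2$, $k=b^2$, and $\lambda=2/(k-1)$, so that $\lambda\le1$ and $\Lambda=k$. Snapshot $i$ consists of a private triangle $A_i$ and a star with a private centre $v_i$. All stars have the same set $Y$ of $b$ leaves. Choosing the stars shows that
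$$
\mathit{OPT}\ge k\Big(\frac b{b+1}+\frac b{b+2}\Big).
$$
We show that neither starting state can be improved by changing one set.

The first starting state is $(A_1,\dots,A_k)$, with score $k$. Suppose that a nonempty set $S$ replaces $A_i$. Its density is at most the fraction of $S$ that lies in $A_i\cup Y\cup\{v_i\}$. Its Jaccard indices sum to at most the fraction of $S$ that lies in the other triangles. So it contributes at most $1$, which is what $A_i$ contributes.

The second starting state is $(Z,\dots,Z)$ with $Z=Y\cup\{v_1,\dots,v_k\}$. Its score is $k+kb/(k+b)\le k+b$. A replacement $S$ contributes $d(S)+2J(S,Z)$, to be compared with $b/|Z|+2$. If $J(S,Z)\le1/2$, the contribution is at most $2$. Otherwise $|S\cup Z|\le2|S|$. Since $S$ spans at most $b+|S\setminus Z|$ edges,
$$
d(S)-\frac b{|Z|}\le\frac{|S\setminus Z|+|Z\setminus S|}{|S|}\le2\big(1-J(S,Z)\big).
$$
Again there is no improvement.

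Thus ITR returns a score of at most $k+b$, and the ratio tends to $2$ as $b$ grows. ∎

## 5 Related work

**The densest subgraph.** Goldberg [9] solved the single-graph problem exactly with minimum cuts. Peeling was studied by Asahiro et al. [3], and Charikar [5] proved its factor of two. Gudapati et al. [10] give a simple tight example. Inequality (11) adapts the usual analysis of peeling. The grouping of snapshots by the scale of their gains is the additional step in Proposition 2. Inequality (12) is an instance of the expander mixing lemma [2].

**Dense subgraphs in several snapshots.** Jethava and Beerenwinkel [12] and Semertzidis et al. [14] look for one set that is dense across all snapshots. The latter paper gives examples on which peeling does poorly for some ways of aggregating the densities, and Charikar et al. [6] prove hardness of approximation for such variants.

The closest work is that of Wickrama Arachchi and Tatti [15]. They introduced JWDS and both heuristics, proved NP-hardness, and gave the upper bound that Proposition 1 matches. We know of no earlier time lower bound or tight approximation ratio for either heuristic. In their experiments on real data ITR usually scored higher than GRD, which agrees with the worst-case separation in Section 4.

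**Lower bounds for greedy heuristics.** Fahrbach et al. [8] and Cummings et al. [7] proved SETH lower bounds for computing minimum degree elimination orderings. Abboud et al. [1] and Bateni et al. [4] proved conditional lower bounds for average-linkage clustering. Like the reduction in [4], ours leads the heuristic through a sequence of tests and detects a witness when the run departs from its expected course. Splitting the variables and listing partial assignments is the standard method of Williams [16] and of Pătraşcu and Williams [13].

Those heuristics add edges or merge vertices as they run, whereas GRD only deletes vertices. Our reduction instead draws its hardness from the Jaccard index. The bonus in (5) is a product of a membership bit, a set size, and a function of a union size. We store a different part of the assignment in each factor, which is what yields the dependence on both $n$ and $k$.

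## 6 Concluding remarks

Under SETH, the $n^2k^2$ running time of GRD is optimal up to subpolynomial factors for $k=n^\kappa$ with $0<\kappa\le1$, even at maximum degree three. Unconditionally, GRD has approximation ratio $\Theta(\min(k,\log n))$ and ITR has ratio $2$.

Proposition 1 concerns reproducing the output of GRD, or its score to inverse-polynomial accuracy. It does not exclude faster algorithms that return different solutions of similar or better quality.

Several questions remain. Our reduction gives each snapshot private vertices, so it does not settle the dependence on $k$ when $k$ is much larger than $n$. It also relies on the snapshots competing for the next deletion, which does not happen within a step of ITR. The cost of one iteration of ITR and its worst-case number of iterations are left open.
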